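# VARIABLE SCALES AND THE "GLOBAL" CONVERGENCE OF BROYDEN'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank showed that Broyden's method with a derivative-free line search converges superlinearly from any initial matrix and any point of a compact level set on which $g$ is injective with a nonsingular Lipschitz Jacobian. His argument needs a fixed least-change norm. Here the norm is weighted by a continuous positive definite matrix $W(x)$, defined on a convex domain in $\mathbf R^n$, $n\ge2$, and evaluated at the current iterate. We show that his key estimate on the updates survives if and only if $W$ is a Cayley–Klein metric up to a scalar factor, and that the convergence theorem then survives with it. If $W$ violates a certain identity on a single triangle, we construct a smooth diffeomorphism $g$ for which the method, with the same line search and an exact initial Jacobian, never approaches the root. Hence for $n=2$ the convergence theorem holds exactly for the Cayley–Klein scales. For every $n\ge2$ it holds for a diagonal scale, or for a scale of bounded condition number on $\mathbf R^n$, only if that scale is constant up to a scalar factor.

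## 1. Introduction and assumptions

Broyden's method [1] for the system

$$g(x)=0,\qquad g:\mathcal D\subset\mathbf R^n\to\mathbf R^n,$$

replaces the Jacobian $G=\nabla g$ by matrices $B_k$, which are changed as little as the secant condition allows. The result depends on the norm in which the change is measured. It is tempting to let this norm follow the iterates, for instance to remove the influence of the units of the variables [12]. Under suitable regularity assumptions such rescaling does no harm near a root, as shown by Dennis and Walker [4] and Martínez [10].

The global theorem of Griewank [6] requires a fixed norm, and he points out that his proof depends heavily on this. We ask how far the restriction can be relaxed. Throughout, $\|\cdot\|$ is the Euclidean norm and the following conventions apply.

– The domain $\mathcal D$ is open and convex, and $n\ge2$.

– A problem $(g,x_0)$ is *regular* if $G$ is locally Lipschitz on $\mathcal D$, the level set $\Omega=\{x\in\mathcal D:\|g(x)\|\le\|g(x_0)\|\}$ is compact, and $g$ is injective with nonsingular Jacobian on $\Omega$.

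– A *scale* is a continuous map $W$ from $\mathcal D$ to the symmetric positive definite matrices. Two scales are *equivalent* if they differ by a positive scalar function. A scale is *fixed* if it is equivalent to a constant one.

With $g_k=g(x_k)$, $G_k=G(x_k)$ and $W_k=W(x_k)$, the method is as follows.

(i) Choose $x_0$ and $B_0\in\mathbf R^{n\times n}$, and put $k=0$.

(ii) Let $s_k$ solve $B_ks_k=-g_k$, or let it be a null vector of $B_k$ of some fixed positive length.

(iii) Put $x_{k+1}=x_k+\alpha_ks_k$, where $\alpha_k$ is the limit of the trial values $\alpha^{(0)}=1$, $\alpha^{(i+1)}=\alpha^{(i)}h(q_k(\alpha^{(i)}))$, and

$$q_k(\alpha)=\frac{g_k^T(g_k-g(x_k+\alpha s_k))}{\|g_k-g(x_k+\alpha s_k)\|^2},\qquad q_k(\alpha)=0\ \text{ if }x_k+\alpha s_k\notin\mathcal D .$$

(iv) With $y_k=(g_{k+1}-g_k)/\alpha_k$, or $y_k=G_ks_k$ if $\alpha_k=0$, put

$$B_{k+1}=B_k+\frac{r_k\,(W_ks_k)^T}{s_k^TW_ks_k},\qquad r_k=y_k-B_ks_k. \tag{1.1}$$

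(v) Stop if $g_{k+1}=0$. Otherwise increase $k$ and return to (ii).

Step (iii) is the line search of [6]. Of its function $h$ we use only that, for some $\epsilon\in(0,1/6)$,

$$h(q)=1\ \text{ if }q\ge\tfrac12+\epsilon,\qquad \epsilon\le|h(q)|\le\tfrac23\ \text{ otherwise},\qquad h(q)<0\ \text{ if }q<0. \tag{1.2}$$

Equivalent scales give the same update, and $W=I$ gives Broyden's. The distance of $s_k$ from the Newton direction is measured by

$$\delta_k=\|g_k+G_ks_k\|/(\|g_k\|+\|s_k\|).$$

Call $W$ *safe* if the method converges to the root for every regular problem and every $B_0$. By [6], fixed scales are safe.

We call $W$ a *Cayley–Klein scale* if it is equivalent to one with

$$W(x)^{-1}=A+bx^T+xb^T+\kappa\,xx^T \tag{1.3}$$

for a symmetric matrix $A$, a vector $b$ and a real number $\kappa$. Up to equivalence these are the Euclidean, spherical and hyperbolic metrics, in coordinates where geodesics are straight lines. For example, $W^{-1}=I+xx^T$ gives $Ws=s-x(x^Ts)/(1+\|x\|^2)$.

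Writing $\|u\|_x^2=u^TW(x)u$, we also need the *triangle identity*

$$\|y-x\|_y\,\|z-y\|_z\,\|x-z\|_x=\|y-x\|_x\,\|z-y\|_y\,\|x-z\|_z\qquad(x,y,z\in\mathcal D). \tag{1.4}$$

The analysis has the following stages.

(a) For arbitrary directions and multipliers that keep the iterates in a compact set, the implication of [6, Theorem 4],

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|^2<\infty\quad\Longrightarrow\quad\lim_{l\to\infty}\frac1l\sum_{k=0}^{l-1}\frac{\|r_k\|^2}{\|s_k\|^2}=0, \tag{1.5}$$

is valid if and only if $W$ is a Cayley–Klein scale.

(b) Cayley–Klein scales are safe, and the convergence is $Q$-superlinear.

(c) A scale that violates (1.4) is unsafe, even for smooth $g$ and $B_0=G_0$. If $n=2$, failure occurs on an open set of initial data.

(d) For $n=2$ the safe scales are exactly the Cayley–Klein scales. For any $n$, a diagonal scale, or a scale of bounded condition number on $\mathcal D=\mathbf R^n$, is safe exactly when it is fixed.

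(e) The problem-dependent scale $W=G^TG$, which makes (1.1) invariant under linear changes of the variables, can fail for $n=2$.

Later global results use other line searches [8], multipoint updates [2], or different updates for monotone equations [7]. We know of none, positive or negative, for a point-dependent scale in (1.1). The closest negative results concern minimization. They are the BFGS examples of Mascarenhas [11] and Dai [3], and the DFP example of Liu et al. [9], whose iterates accumulate on a circle. Each treats one formula by fitting a function to a prescribed sequence. We must treat a whole class of updates and a line search whose output we cannot prescribe, so we construct a trapping region instead.

Stages (a) and (b) occupy Section 2, and the others Section 3. Section 4 describes the case that remains open for $n\ge3$.

## 2. Asymptotic properties of variable scale updates

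Put $K=W^{-1}$. For vectors $d$ and matrices $C$ let

$$|d|_x^2=d^TK(x)d,\qquad |C|_x^2=\operatorname{Trace}(CK(x)C^T).$$

Then (1.1) is the least-change secant update in the norm $|\cdot|_{x_k}$. The dual form of (1.4) is

$$\frac{|d_1|_y}{|d_1|_x}\,\frac{|d_2|_z}{|d_2|_y}\,\frac{|d_3|_x}{|d_3|_z}=1 \tag{2.1}$$

for all $x,y,z\in\mathcal D$ and all nonzero $d_1\perp y-x$, $d_2\perp z-y$, $d_3\perp x-z$. Both identities depend only on the equivalence class of $W$. The differential equation solved in the next proof is the flat case of the classical metrizability equation of projective geometry; see [5].

**LEMMA 1.** *A scale satisfies (2.1) if and only if it is a Cayley–Klein scale. For $n=2$, (2.1) is equivalent to (1.4). If $W$ satisfies (1.4), and is either diagonal or of bounded condition number on $\mathcal D=\mathbf R^n$, then $W$ is fixed.*

PROOF. Under (1.3) the number $d^TK(x)d$ depends on $x$ only through $d^Tx$. Hence

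$$|d|_x=|d|_y\quad\text{whenever }d\perp y-x, \tag{2.2}$$

and (2.1) follows.

Conversely, (2.1) with $z=x$ shows that $\varrho(x,y)=|d|_y^2/|d|_x^2$ is the same for all nonzero $d\perp y-x$. This function is continuous, and (2.1) gives $\varrho(x,y)=\varrho(x,\hat x)/\varrho(y,\hat x)$ for any base point $\hat x$. After multiplying $K(x)$ by $\varrho(x,\hat x)$ we therefore have (2.2).

Condition (2.2) is linear in $K$ and translation invariant, so it survives mollification on relatively compact convex subdomains. The functions (1.3) form a finite-dimensional space, so it suffices to treat smooth $K$. For $F(x,d)=d^TK(x)d$, condition (2.2) gives $d^{(j)}\partial_iF=d^{(i)}\partial_jF$, where superscripts denote components and derivatives are taken in $x$. These are polynomial identities in $d$, so

$$\partial_iF=2d^{(i)}\,w(x)^Td$$

for some vector $w(x)$. Equality of mixed derivatives gives first $\partial_iw^Td=\kappa(x)d^{(i)}$, and then $d^{(i)}\partial_j\kappa=d^{(j)}\partial_i\kappa$. Thus $\kappa$ is constant and $w=b+\kappa x$. Integration yields (1.3).

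Let $n=2$. If $d$ is obtained from $u$ by a quarter turn, then $|d|_x^2=\|u\|_x^2/\det W(x)$. The determinants cancel around a triangle, so (2.1) and (1.4) agree. Both are trivial when two of the points coincide.

Finally assume (1.4). The normalization above, now with $\varrho(x,y)=\|y-x\|_y^2/\|y-x\|_x^2$ and $\varrho(x,x)=1$, gives

$$(y-x)^T\big(W(y)-W(x)\big)(y-x)=0. \tag{2.3}$$

If $W=\operatorname{diag}(w_i)$, mollification and differentiation give $\sum_{i,j}\partial_jw_i\,u^{(j)}(u^{(i)})^2=0$ for all $u$. These monomials are distinct, so $W$ is constant.

If $\mathcal D=\mathbf R^n$, then (2.3) with $y=0$ bounds the least eigenvalue of $W(x)$ by $\|W(0)\|$. A bound on the condition number then makes $W$ bounded. Apply (2.3) to the pairs $(x,z)$ and $(y,z)$ with $z=x+tu$ and $t\to\infty$. This gives

$$u^TW(x)u=u^TW(z)u=u^TW(y)u+O(1/t),$$

so $W$ is again constant. ∎

The positive half of the next theorem is Griewank's argument with one addition. The rows of the error matrix are orthogonal to the step just taken, so by (2.2) their norms are the same at both ends of it.

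**THEOREM 2.** *Stage (a).*

*Let $G$ be locally Lipschitz on $\mathcal D$. Let $B_0$, $s_k\ne0$ and $\alpha_k\in\mathbf R$ be arbitrary, with all $x_k$ in a compact subset of $\mathcal D$, and define $B_k$ by (1.1). If $W$ is a Cayley–Klein scale, then (1.5) holds, and summable steps give $\|r_k\|/\|s_k\|\to0$.*

*For every other scale there is such a sequence, with $g(x)=x$ and square summable steps, for which the means in (1.5) are unbounded.*

PROOF. Assume (1.3). Let $M_0=G_0$ and let $M_{k+1}$ be the mean of $G$ over the segment from $x_k$ to $x_{k+1}$. Put

$$D_k=B_k-M_k,\qquad E_k=M_{k+1}-M_k,\qquad C_k=B_{k+1}-B_k.$$

Since $D_{k+1}s_k=0$, the matrices $D_{k+1}$ and $C_k$ are orthogonal in the inner product at $x_k$. Applying (2.2) to the rows of $D_{k+1}$, we obtain

$$|D_{k+1}|_{x_{k+1}}^2+|C_k|_{x_k}^2=|D_{k+1}-C_k|_{x_k}^2=|D_k-E_k|_{x_k}^2 .$$

Induction on $l$ now gives

$$|D_l|_{x_l}^2+\sum_{k<l}|C_k|_{x_k}^2\le\Big(|D_0|_{x_0}+\sum_{k<l}|E_k|_{x_k}\Big)^2 .$$

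On the closed convex hull of the iterates the norms are uniformly equivalent and $G$ is Lipschitz. Thus $|E_k|_{x_k}$ is bounded by a multiple of the lengths of the adjacent steps. The right side is therefore $o(l)$ for square summable steps and bounded for summable ones. As $r_k=C_ks_k$, the first two assertions follow.

If $W$ is not a Cayley–Klein scale, some product $\lambda$ in (2.1) differs from 1. Reversing the triangle if necessary, we have $\lambda>1$. Take $g(x)=x$ and $B=I+ed^T$ with a unit vector $e$. The update preserves this form, with $\|r\|=|d^Ts|$, and replaces $d$ by $d-(d^Ts)Ws/(s^TWs)$. We use two kinds of step.

A step with $s\perp d$ leaves $d$ unchanged. For the second kind, let $d'$ be the projection of $d$ on a line at angle $\varphi\in(0,\pi/2)$ to it, in the inner product of $K(x)$. A step with $\alpha=0$ and $s=K(x)(d-d')$ replaces $d$ by $d'$, and $\|r\|/\|s\|$ is at least a constant times $|d|_x\sin\varphi$. With $m$ such steps we can turn $d$ onto any other line while retaining a fraction at least $\cos^m(\pi/2m)$ of its norm.

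Fix $m$ with $\lambda\cos^{3m}(\pi/2m)>1$. Start at $x$ with $d=d_1$ and go round the triangle repeatedly, turning $d$ at each vertex onto the line of the next $d_i$. In round $j$, divide each edge into $j^2$ equal steps. Then the steps are square summable, $j$ rounds take $O(j^3)$ steps, and $\|d\|$ grows geometrically in $j$.

The $d_i$ are not all parallel, since $\lambda\ne1$. Each round thus contains a step with $\|r\|/\|s\|$ at least a fixed multiple of $\|d\|$, and the means are unbounded. ∎

**COROLLARY 3.** *Stage (b).*

*With a Cayley–Klein scale the method terminates at the root or converges to it $Q$-superlinearly, for every regular problem and every $B_0$.*

PROOF. The following facts hold for steps (ii) and (iii) on a regular problem, whatever the matrices $B_k$ [6, Theorem 2, Corollary 3 and (3.26)].

– The steps are square summable, and $\delta_k=O(\|r_k\|/\|s_k\|+\|x_{k+1}-x_k\|)$.

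– If the means of $\delta_k^2$ tend to zero, then $x_k$ tends to the root and the steps are summable.

– If moreover $\delta_k\to0$, the rate is $Q$-superlinear.

It remains to apply the two positive assertions of Theorem 2 in turn. ∎

## 3. A trapping region for the iteration

The negative half of Theorem 2 chooses its own directions and multipliers. We now make the method itself run round a triangle.

**THEOREM 4.** *Stage (c).*

*Suppose $W$ violates (1.4). Then there is a regular problem $(g,x_0)$, with $g$ the restriction of a $C^\infty$ diffeomorphism of $\mathbf R^n$, on which the method with $B_0=G_0$ satisfies*

$$\|g_k\|>1,\qquad\delta_k\ge c,\qquad\|B_k\|\ge ck\qquad(k\ge1) \tag{3.1}$$

*for some $c>0$. If $n=2$, this remains true for all initial data near $(x_0,B_0)$.*

The idea is that a large $B_k$ makes the search direction turn slowly. The line search then keeps $x_k$ near the point where this direction touches a level curve, and each lap enlarges $B_k$ by a constant factor. The difficulty is that on half of each revolution of $g_k$ the direction turns backwards. We place that half on a straight piece of the level curve, where no turning is needed. Until the end of the proof we take $n=2$.

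*The curve.* Write $u(\beta)=(\cos\beta,\sin\beta)^T$, $\nu(\beta)=u'(\beta)$ and $[v,w]=\det(v,w)$. Put

$$a(x,\beta)=\frac{\nu^TW(x)u}{u^TW(x)u}=\partial_\beta\log\|u(\beta)\|_x .$$

For a convex body $\mathcal C\subset\mathcal D$, let $S(\beta)$ be the maximum of $-\nu(\beta)^Tx$ on $\mathcal C$, attained at $z(\beta)$. Define

$$I(\mathcal C)=-\int_{-\pi}^{\pi}a(z(\beta),\beta)\,d\beta . \tag{3.2}$$

For a counterclockwise triangle, $I$ is the logarithm of the quotient of the two sides of (1.4). By continuity, (1.4) fails on a nondegenerate triangle. After a reflection of the plane if necessary, that triangle has $I>0$. By dominated convergence, so has every convex body sufficiently close to it.

Choose such a body $\mathcal C$ whose boundary $\Gamma$ is smooth and contains one straight segment $\Sigma$, with curvature positive off $\Sigma$ and monotone near its ends. To obtain one, start from a smooth body of positive curvature and write a short boundary arc as a graph. Alter the second derivative, keeping its zeroth and first moments, so that it vanishes exactly on a subinterval and behaves like $e^{-1/t}$ beside it.

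After a similarity transformation, $0$ is interior to $\mathcal C$ and $\Sigma$ lies on the line $x^{(2)}=-1$. The counterclockwise tangent at $z(\beta)$ is $u(\beta)$, and $\Sigma$ corresponds to $\beta=0$. Since the tangent angle is the integral of the curvature, monotonicity gives

$$\text{curvature of }\Gamma\text{ at }z(\beta)\ \ge\ c\,\operatorname{dist}(\beta,2\pi\mathbf Z). \tag{3.3}$$

*The map.* Let $N$ be the gauge function of $\mathcal C$. On the cone over $\Sigma$ we have $N=-x^{(2)}$, and we use the coordinate $\xi=x^{(1)}/N$. Inside the range of $\xi$ choose disjoint compact intervals $J_1,J_2$, with $J_1$ on the left. Let $Z$ be the cone over $J_2$. We need two smooth functions on $\mathbf R^2\setminus\{0\}$ that are constant on rays.

– The function $\psi\ge0$ vanishes outside the cone over $J_1$, and $d\psi/d\xi=1$ on a subinterval $J_0$.

– The angle $\vartheta$ is an orientation-preserving circle diffeomorphism of the polar angle. On $J_2$ it rises from $3\pi/4$ to $9\pi/4$ with $d^2\vartheta/d\xi^2>0$. Outside $Z$ it therefore lies in $[\pi/4,3\pi/4]$ modulo $2\pi$.

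Fix a small $\eta_*>0$ with $(1+3\eta_*)\mathcal C\subset\mathcal D$. For $|N-1|\le3\eta_*$ put

$$\rho=N+\psi\,(N-1)^2,\qquad\theta=\vartheta+\rho-1,\qquad g=\rho\,u(\theta). \tag{3.4}$$

Extend $\rho$ with positive radial derivative so that it is a multiple of $\|x\|$ near $0$ and near infinity. Extend $\theta$ by interpolating its lift, as $\rho$ varies, to the polar angle. Then $g$ is an orientation-preserving $C^\infty$ diffeomorphism of the plane with $\|g\|=\rho$.

The next two lemmas use only $I=I(\mathcal C)>0$, the restriction of $g$ to $\mathcal U=\{\rho\le1+\eta_*\}$, and the fact that $\|g\|>1+\eta_*$ elsewhere. The positive constants $c,C$ may change from line to line. They depend only on these data, $W$ and $\epsilon$. The parameter $\eta>0$ is always sufficiently small.

*Grazing lines.* Put $M(x,\beta)=-\nu(\beta)^Tx/S(\beta)=[x,u(\beta)]/S(\beta)$. This is constant along the line $x+\mathbf Ru(\beta)$. When positive, it is the minimum of $N$ on that line, attained at $Mz(\beta)$. It is Lipschitz in $\beta$, and $S'=u^Tz$ gives

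$$\partial_\beta M=u^T\big(x-Mz(\beta)\big)/S\qquad(\beta\notin2\pi\mathbf Z). \tag{3.5}$$

Call $(x,\beta)$ *$\eta$-grazing* if $M(x,\beta)\ge1+\eta/2$ and $\rho(x)\le1+2\eta$. A dot will denote differentiation along $u(\beta)$. For a grazing pair, $N(x)$ is within $2\eta$ of its minimum on the line, so $\dot N=O(\sqrt\eta)$. Together with $[x,u]>0$ this gives

$$\beta=\big(\text{tangent angle of }\Gamma\text{ at }x/N(x)\big)+O(\sqrt\eta)\pmod{2\pi}. \tag{3.6}$$

On the cone over $\Sigma$ we then have $\dot\xi=1+O(\sqrt\eta)$, $\ddot\xi=O(\sqrt\eta)$ and

$$\dot\rho=-\big(1+2\psi(N-1)\big)\sin\beta+\psi'(\xi)\,\dot\xi\,(N-1)^2 . \tag{3.7}$$

Write $s_k=\ell_ku_k$ with $u_k=u(\beta_k)$. We allow $\ell_k<0$, so that the turning angle $\varphi_k=\beta_k-\beta_{k-1}$ can be taken in $(-\pi/2,\pi/2]$. Let $t_k=\alpha_k\ell_k$, $\rho_k=\rho(x_k)$ and $\sigma_k=\nabla\rho(x_k)^Tu_k$.

**LEMMA 5.** *If $(x_k,\beta_k)$ is $\eta$-grazing, then*

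$$c\min\{|\ell_k|,|\sigma_k|\}\le|t_k|\le C\sqrt\eta,\qquad\rho_k-\rho_{k+1}\ge ct_k^2, \tag{3.8}$$

*and $\sigma_kt_k<0$ unless $t_k=0$. Every trial step $tu_k$ with $\sigma_kt<0$ and $|t|\le c|\sigma_k|$ is accepted.*

PROOF. Acceptance is equivalent to $\|g_k\|^2-\|g_{k+1}\|^2\ge2\epsilon\|g_k-g_{k+1}\|^2$. Since $g$ is bi-Lipschitz on $\mathcal U$, this gives the last inequality in (3.8). The upper bound on $|t_k|$ follows because $\rho_{k+1}>1$.

By convexity, $0\le N-1\le2\eta$ along the step. As $\ddot N\ge0$ and $\psi\ge0$, differentiation of (3.4) gives $\ddot\rho\ge-C\eta$ there. Hence $ct_k^2\le-\sigma_kt_k+C\eta t_k^2$, which proves the assertion on the sign.

For a short trial step $tu_k$, the numerator of $q_k$ is $-\rho_k\sigma_kt+O(t^2)$ and the denominator is of exact order $t^2$. So for $0<|t|\le c|\sigma_k|$ we have $q_k\ge1$ if $\sigma_kt<0$, and $q_k<0$ otherwise. By (1.2) the search stops no later than one trial after entering this range. This gives the lower bound. ∎

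*The matrices.* Put $\nu_k=\nu(\beta_k)$ and $a_k=a(x_k,\beta_k)$. Let $m_k=y_k/\ell_k$, which is the mean of $Gu_k$ over step $k$. The update reads

$$B_{k+1}=B_k+(m_k-B_ku_k)(u_k+a_k\nu_k)^T.$$

Define $P_k=B_k\nu_{k-1}$, with polar form $P_k=R_ku(\omega_k)$. Then $B_k=m_{k-1}u_{k-1}^T+P_k\nu_{k-1}^T$, and

$$P_{k+1}=(\cos\varphi_k-a_k\sin\varphi_k)P_k-\sin\varphi_k\,m_{k-1}+a_k(m_k-\cos\varphi_k\,m_{k-1}). \tag{3.9}$$

Suppose that $F_k=[u(\omega_k),g_k]=\rho_k\sin(\theta(x_k)-\omega_k)$ is nonzero. Both alternatives in (ii) give $[B_ks_k,g_k]=0$, and we find

$$\tan\varphi_k=\frac{[g_k,m_{k-1}]}{R_kF_k},\qquad\ell_k\cos\varphi_k=-\frac{F_k}{[u(\omega_k),m_{k-1}]}. \tag{3.10}$$

The second formula applies when $B_k$ is nonsingular. Otherwise $s_k$ is a null vector of fixed length.

If step $k-1$ starts from a grazing pair, then along it $c\le\dot\vartheta\le C$ and $\dot\rho=O(\sqrt\eta)$. Hence $c\le\dot\theta\le C$. The number $[g_k,m_{k-1}]$ equals $[g_{k-1},g_k]/t_{k-1}$, or $\rho^2\dot\theta$ for a zero step, so it lies in $[c,C]$. Therefore

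$$c\le R_kF_k\tan\varphi_k\le C,\qquad|\ell_k|\ge c|F_k|. \tag{3.11}$$

We say that the index $k$ *opens a lap with data* $(\eta,R)$ if, with $\beta_k$ taken modulo $2\pi$,

$$|\beta_k+\pi|\le\eta,\qquad M(x_k,\beta_k)=1+\eta,\qquad\rho_k\le1+2\eta,\qquad R_{k+1}=R\ge\eta^{-20}.$$

**LEMMA 6.** *Let $k$ open a lap with data $(\eta,R)$, and let $|\omega_{k+1}|\le1/4$. Then some $k'\in(k,k+CR]$ opens a lap with data $(\eta',R')$, where*

$$|\eta'-\eta|\le C\eta^2,\qquad R'\ge e^{I/2}R,\qquad|\omega_{k'+1}-\omega_{k+1}|\le CR^{-1/2}.$$

*For $k\le j\le k'$ the pair $(x_j,\beta_j)$ is $\eta$-grazing and $R_{j+1}\ge cR$.*

PROOF. Renumber so that the lap opens at index 0, with $|\beta_0+\pi|\le\eta$. Write $\mu_j=M(x_j,\beta_j)$, and let $L$ be a large constant to be fixed in Step 3. Call $j\ge1$ a *tracking* index if

$$x_j\notin Z,\qquad|\beta_j|\ge L\eta^2,\qquad\|x_j-\mu_jz(\beta_j)\|\le\eta^2. \tag{3.12}$$

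The lap ends at the first tracking index $k'$ with $\beta_{k'}\ge\pi$.

Put $\Lambda=2\exp(1+7\max|a|)$, with the maximum over $x\in\mathcal U$ and all $\beta$. We prove by induction that, up to the end of the lap,

$$(x_j,\beta_j)\text{ is }\eta\text{-grazing},\quad|\beta_j|\le\pi+1,\quad\Lambda^{-1}\le R_{j+1}/R\le\Lambda,\quad|\omega_{j+1}|\le\tfrac12 . \tag{3.13}$$

This holds for $j=0$. Assume it for $j<k$, and consider only indices up to $k$ in Steps 1–4. If $x_j\notin Z$, the choice of $\vartheta$ gives $F_j\ge c$. Then (3.11) yields

$$c/R\le\varphi_j\le C/R,\qquad|\ell_j|\ge c. \tag{3.14}$$

*Step 1. Entering $Z$.* Suppose $p$ is the first index with $x_p\in Z$. The angles $\beta_0,\dots,\beta_{p-1}$ increase, and $|\beta_{p-1}|\le C\sqrt\eta$ by (3.6). Again by (3.6), the iterates so far lie near the counterclockwise arc of $\Gamma$ from $z(-\pi)$ to the right end of $\Sigma$. They start near $z(-\pi)$ and move by $O(\sqrt\eta)$ at a time.

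Hence some $x_j$ with $j<p$ lies in the cone over $J_0$ and has $t_j>0$. Lemma 5 gives $\sigma_j<0$. Since $N(x_j)-1\ge\eta/2$, formula (3.7) forces $\beta_j\ge c\eta^2$. Therefore $\beta_{p-1}\ge c\eta^2$.

*Step 2. Crossing $Z$.* We claim that $|F_j|\ge c\eta^4$ as long as $x_p,\dots,x_j\in Z$. We use the auxiliary induction hypothesis

$$|\beta_{i-1}-\beta_{p-1}|+|\omega_i-\omega_p|\le\eta^{10}\qquad(p\le i\le j), \tag{3.15}$$

which is trivial for $j=p$. For $p\le i<j$ it gives $\sigma_i=-\sin\beta_i\le-c\eta^2$. Thus $t_i>0$, and all forward trial steps of length at most $c_1\eta^2$ are accepted, for some constant $c_1$.

Parametrize the line through $x_{p-1}$ and $x_p$ by arclength $\tau$ in the direction $u_{p-1}$. Let $\tau_{p-1}$ correspond to $x_{p-1}$, and put $\tau_{i+1}=\tau_i+t_i$. Let $f(\tau)$ be the restriction of $\rho\sin(\theta-\omega_p)$ to this line. In divided difference notation, (3.15) gives

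$$F_i=f(\tau_i)+O(\eta^{10}),\qquad[u(\omega_i),m_{i-1}]=f[\tau_{i-1},\tau_i]+O(\eta^{10}). \tag{3.16}$$

In $Z$ the function $f$ has two zeros, at distance at least $c$ from each other and from the sides of $Z$. At either zero $\tau_*$ we have $|f'|\ge c$ and

$$f''/f'=\ddot\theta/\dot\theta+2\dot\rho/\rho=\vartheta''(\xi)/\vartheta'(\xi)+O(\sqrt\eta)\ge c.$$

The first three derivatives of $f$ are uniformly bounded. Outside neighbourhoods of the zeros of a small fixed radius $c_0$ we have $|f|\ge c$, and the claim is clear.

Inside such a neighbourhood put $\zeta_i=\tau_i-\tau_*$. Provided $|\zeta_i|\ge c\eta^4$, (3.10) and (3.16) show that $\ell_i$ is the secant step for $f$, up to $O(\eta^{10})$. The error formula of the secant method gives

$$\zeta_i+\ell_i=\chi_i\zeta_i\zeta_{i-1}+O(\eta^{10}),\qquad\chi_i=\frac{f[\tau_{i-1},\tau_i,\tau_*]}{f[\tau_{i-1},\tau_i]}\in[c,C]. \tag{3.17}$$

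The first iterate in the neighbourhood has $\zeta_i\le-c_0/2$. Suppose more generally that $\zeta_i\le-c_1\eta^2/5$. Then $\zeta_{i-1}<\zeta_i$, and for small $c_0$ formula (3.17) gives $0<\ell_i\le1.1|\zeta_i|$. There are two cases.

– If the full step is rejected, then $\ell_i>c_1\eta^2$ and $0<t_i\le2\ell_i/3$. Thus $\zeta_{i+1}\le\zeta_i/4\le-c_1\eta^2/5$, and we are in the same situation again.

– If the full step is accepted, it overshoots the zero. Indeed (3.17) gives $\zeta_{i+1}\ge c\zeta_i^2-C\eta^{10}\ge c\eta^4$. All later steps in $Z$ increase $\zeta$.

So $|\zeta_i|\ge c\eta^4$ throughout, and the claim follows from (3.16).

By (3.8) and (3.11), the steps in $Z$ have $t_i\ge c\eta^4$ and $|\varphi_i|\le C\eta^{16}$. There are therefore $O(\eta^{-4})$ of them, and their total absolute turning is $O(\eta^{12})$. By (3.9), each changes $\omega$ by $O(1/R)$. This recovers (3.15) at the next index.

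The iterates can leave $Z$ only on the right, and then $\beta\ge c\eta^2$ increases again. They cannot return during this lap. Up to a return we would have $c\eta^2\le\beta\le C\sqrt\eta$, so by (3.6) they would stay near $\Sigma$. They would have to re-enter by a backward step from just to the right of $Z$. But there $\sigma=-\sin\beta<0$, so Lemma 5 excludes this.

*Step 3. Most of the turning occurs at tracking indices.* Suppose $j<k$ satisfies the first two conditions in (3.12) but not the third. We show that $|\sigma_j|\ge c\eta^4$.

On the cone over $\Sigma$ this follows from (3.7), provided $L$ is large. Elsewhere $\sigma_j=\dot N(x_j)$. On the search line $N$ is convex, with its minimum at $\mu_jz(\beta_j)$. Near that point $\ddot N$ is comparable to the curvature of $\Gamma$ at the radial projection, because the Hessian of $N$ annihilates the radial direction and $[x,u_j]\ge c$. For large $L$, (3.3) therefore gives $\ddot N\ge c\eta^2$ within distance $\eta^2$ of the minimizer. Since $x_j$ is farther away, $|\sigma_j|\ge c\eta^4$.

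By (3.8) and (3.14), each such step lowers $\rho$ by at least $c\eta^8$. The total decrease is at most $2\eta$. So there are $O(\eta^{-7})$ such indices, even counting $k$, and their total turning is $O(\eta^{13})$.

The angle $\beta$ is monotone before and after the passage through $Z$. Hence the indices with $x_j\notin Z$ and $|\beta_j|<L\eta^2$ turn it by $O(\eta^2)$. Altogether,

$$\sum_{j\text{ not tracking}}|\varphi_j|\le C\eta^2,\qquad-\pi-\eta\le\beta_k\le\pi+C\eta^2,\qquad\sum_{j=1}^k|\varphi_j|\le7. \tag{3.18}$$

With (3.14) and Step 2 it follows that $k\le CR$.

*Step 4. Closing the induction.* Since $x_j$ lies on the previous search line,

$$\mu_j-\mu_{j-1}=M(x_j,\beta_j)-M(x_j,\beta_{j-1}).$$

This is always $O(|\varphi_j|)$. At a tracking index, (3.3) shows that $z(\beta)$ varies by $O(\varphi_j/\eta^2)=O(\eta^{18})$ on $[\beta_{j-1},\beta_j]$. Then (3.5) and (3.12) improve the bound to $O(\eta^2\varphi_j)$. By (3.18),

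$$|\mu_k-1-\eta|\le C\eta^2. \tag{3.19}$$

As $\rho_k\le\rho_0$, the pair $(x_k,\beta_k)$ is $\eta$-grazing, and Lemma 5 applies to step $k$.

The last two terms of (3.9), at index $j$, are $O(|\varphi_j|+|t_{j-1}|+|t_j|)$. We have $\sum t_j^2\le C$ and $k\le CR$, so these terms sum in norm to $O(\sqrt R)$. The scalar factor in (3.9) is $\exp(-a_j\varphi_j+O(\varphi_j^2))$. By (3.18), all products of consecutive factors lie in $[2/\Lambda,\Lambda/2]$. Hence

$$P_{k+1}=\exp\Big(-\sum_{j=1}^ka_j\varphi_j+O(\eta)\Big)P_1+O(\sqrt R). \tag{3.20}$$

This gives the last two bounds in (3.13) and completes the induction. Since $k\le CR$ throughout, the lap ends at some $k'\le CR$.

*Step 5. The gain.* The function $\beta\mapsto a(z(\beta),\beta)$ is bounded and uniformly continuous on each of $[-\pi-1,0)$ and $(0,\pi+1]$. By (3.12) and (3.18), the sum in (3.20) with $k=k'$ tends to $-I$ as $\eta\to0$, uniformly in the other data. Thus $R'=R_{k'+1}\ge e^{I/2}R$, and (3.20) also gives the bound on $\omega$.

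Put $\eta'=\mu_{k'}-1$. Then $\eta'=\eta+O(\eta^2)$ by (3.19), so $R'\ge(\eta')^{-20}$. Finally, (3.18) gives $|\beta_{k'}-\pi|\le\eta'$, and (3.12) gives $\rho_{k'}\le\mu_{k'}+C\eta^2\le1+2\eta'$. So $k'$ opens a lap. ∎

PROOF OF THEOREM 4. Suppose some index opens a lap with $\eta$ small enough and $|\omega|\le1/8$. Then Lemma 6 can be applied indefinitely. Indeed, later values of $\eta$ are at most twice the first, because $\mu_k\le\rho_k$ and $\rho_k$ does not increase. The values of $R$ grow at least geometrically, so the changes of $\omega$ between openings add up to less than $1/8$.

All later pairs are grazing, so $\|g_k\|>1$. A lap has at most $CR$ steps, during which $\|B_k\|\ge cR$, and this gives $\|B_k\|\ge ck$. The cosine of the angle between $g_k$ and $G_ks_k$ is $O(\sqrt\eta)$, so $\delta_k\ge c$.

It remains to reach such an index from an exact Jacobian. Put $\beta_0=-\pi$ and $x_1=(1+\eta)z(-\pi)$. Choose $\ell_0>0$ so that $x_0=x_1-\ell_0u_0$ has $\rho(x_0)=1+2\eta_*$. Then $c\le\ell_0\le C$. Both points lie in the upper half-plane, hence outside $Z$.

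Compose $g$ with a radial diffeomorphism of the range that fixes the disc of radius $1+\eta_*$ and sends the radii $1+2\eta_*$ and $1+3\eta_*$ to 3 and 4. For $R$ much larger than $\eta^{-20}$, define

$$B_0u_0=-g_0/\ell_0,\qquad B_0\nu_0=R\,u(0).$$

Then $\det B_0=3R\sin\theta(x_0)/\ell_0>0$. Any matrix of positive determinant is the derivative at $g_0$ of a diffeomorphism that fixes $g_0$ and is the identity outside a small disc about it. A further composition therefore achieves $G(x_0)=B_0$. The map is unchanged on $\mathcal U$. The set $\{\|g\|\le4\}$ is compact in $\mathcal D$, so the problem is regular.

Since $\|g_1\|\le\|g_0\|/2$, we have $q_0(1)\ge2/3>\frac12+\epsilon$, and the full step to $x_1$ is accepted. The update gives $P_1=Ru(0)+O(1)$. Then (3.10) and (3.9) give $\varphi_1=O(1/R)$ and $P_2=Ru(0)+O(1)$, whatever the outcome of the next line search. So the index 1 opens a lap, with all inequalities strict. For nearby initial data the first full step is still accepted, and $x_1,B_1,\beta_1$ vary continuously. This proves the theorem for $n=2$.

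For $n>2$ choose orthonormal coordinates $x=(x',x'')$ in which the offending triangle lies in the plane $x''=0$. Construct $\tilde g$ and $x_0'$ for the leading $2\times2$ block of $W$ on that plane. Put $g(x)=(\tilde g(x'),\gamma x'')$ and $x_0=(x_0',0)$, with $\gamma$ so large that the level set lies in $\mathcal D$. The last $n-2$ rows of $B_k$ remain exact, so $s_k''=0$ and $x_k''=0$ for all $k$. The leading block of $B_k$ follows the planar iteration, and (3.1) results. ∎

**COROLLARY 7.** *Stage (d).*

*For $n=2$, a scale is safe if and only if it is a Cayley–Klein scale. For any $n\ge2$, a scale that is diagonal, or has bounded condition number on $\mathcal D=\mathbf R^n$, is safe if and only if it is fixed.*

PROOF. Combine Lemma 1, Corollary 3 and Theorem 4. ∎

**COROLLARY 8.** *Stage (e).*

*There is a $C^\infty$ diffeomorphism $g$ of $\mathbf R^2$ for which the method with $W=G^TG$ satisfies (3.1) on a nonempty open set of initial data $(x_0,B_0)$.*

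PROOF. Take any body $\mathcal C$ of the shape described above, and the extension of the map (3.4). At $z(\beta)$ we have $\nabla\rho=-\nu/S$, while $\nabla\vartheta^Tv$ is a positive multiple of $[z,v]$. As $[z,u]=S$ and $[z,\nu]=S'$, we obtain

$$a(z(\beta),\beta)=\frac{\nabla\theta^T\nu}{\nabla\theta^Tu}=\frac{S'}{S}-\frac1{S\,\nabla\vartheta^Tu}.$$

The first term integrates to zero and the second is negative, so $I(\mathcal C)>0$. Lemma 6 therefore applies.

Take $\beta_0=-\pi$, $x_0=(1+\eta)z(-\pi)$, $B_0u_0=-g_0$ and $B_0\nu_0=Ru(0)$, with $\eta$ small and $R$ large. For these and all nearby data, $P_1=Ru(0)+O(1)$ and the index 0 opens a lap. The conclusion follows as in Theorem 4. ∎

## 4. Summary and discussion

The fixed norm in Griewank's theory can be replaced by a Cayley–Klein scale, and by no other continuous scale if the estimate (1.5) is to be kept. In the plane the same family marks the limit of the convergence theorem itself. In every dimension $n\ge2$ the theorem fails for the relative scale $\operatorname{diag}(1/(1+(x^{(i)})^2))$, and for smooth scales arbitrarily close to the identity. The examples are regular problems, so by [6] fixed-scale Broyden updating solves them from the same initial data with the same line search.

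For $n\ge3$ the classification of safe scales is not complete. We have not decided the scales that satisfy (1.4) but are not Cayley–Klein. By (2.3) they are equivalent to Killing tensors of Euclidean space, which classically form a finite-dimensional space. An example in $\mathbf R^3$ is

$$\|u\|_x^2=\|u\|^2+\big(x^{(1)}u^{(2)}-x^{(2)}u^{(1)}\big)^2 .$$

For these scales Theorem 2 shows that (1.5) fails. Their restrictions to planes are Cayley–Klein, however, so no planar construction can show them to be unsafe.

Our construction uses a straight piece of level curve, and it uses the negative multipliers that Griewank's line search allows. It does not cover searches with positive multipliers only, such as that of [8]. Nor does it cover norms that depend on the secant pair, as in the DFP and BFGS formulae.
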